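# Q-Quadratic Convergence of Newton's Method beyond $3-2\sqrt2$ for Most Residuals in High-Dimensional Complex Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's method for an analytic system is known to converge Q-quadratically when Smale's invariant satisfies $\alpha<3-2\sqrt2=0.1715\ldots$, and no larger constant works for all systems. We show that in complex Hilbert spaces the obstruction is confined to few residuals. Fix the system up to an additive constant, and let the direction of the first Newton step range over the unit sphere of an $N$-dimensional subspace. Outside a set of directions of measure at most $2e^{-cN}$, Newton's method converges Q-quadratically for $\alpha\le 2/9$. If the first step is replaced by an Euler step of suitable order, $2/9$ can be replaced by any number below $\sqrt{(5\sqrt5-11)/2}=0.3002\ldots$. Both results follow from deterministic tests on data at one point. The last constant is optimal under the weaker growth hypothesis used in its proof, and cannot be raised to $0.31$ under Smale's hypothesis. In arbitrary Banach spaces, we determine exactly when the convergence is Q-quadratic at $\alpha=3-2\sqrt2$.

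**Key Words:** Newton's method, Smale's hypothesis, Q-quadratic convergence, concentration of measure

## 1. Introduction

A point estimate is a test that uses only the derivatives of an analytic map $f$ at $x_0$, and guarantees that Newton's method started there finds a zero of $f$. Smale [12] gave such a test in terms of one number $\alpha=\alpha(f,x_0)$. Da Cruz Neto and Ferreira [3], building on Shub and Smale [11], proved that the convergence is Q-quadratic when $\alpha\le(13-3\sqrt{17})/4=0.1576\ldots$. The best constant for convergence is $\alpha_*=3-2\sqrt2$, due to Wang and Han [14]; see also Wang [13]. The majorant principle of Ferreira and Svaiter [5] gives Q-quadratic convergence for all $\alpha<\alpha_*$, with the best rate constant that depends only on Smale's invariants.

These results see the first Newton step only through its length. Our aim is to go further by using its direction, which is also part of the data at $x_0$. We prove the following.

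* In every Banach space, we refine the rate constant and give a necessary and sufficient condition for Q-quadratic convergence at $\alpha=\alpha_*$ (Theorem 2).
* In complex Hilbert spaces, we give a test on the direction under which Newton's method converges Q-quadratically for $\alpha\le2/9$ (Theorem 3). If the first step is an Euler step of higher order, a test of the same form reaches every $\alpha<\alpha_1=0.3002\ldots$ (Theorem 4).
* Whatever the nonlinear part of the system, these tests are passed by all directions in an $N$-dimensional subspace, except for a fraction exponentially small in $N$ (Theorem 5). In this statement $\alpha_1$ is optimal under a growth hypothesis weaker than Smale's, and is within 4% of optimal under Smale's (Theorem 6).

In contrast with average and smoothed analyses such as [2], no derivative of $f$ is random here. We do not claim that $2/9$ is optimal, and for $2/9<\alpha<\alpha_1$ we do not prove convergence without the Euler step. The exponent in Theorem 5 is small, so that theorem is informative only for large $N$. Theorems 2–4 hold in every dimension.

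The Hilbert space proofs combine three classical tools: Lyapunov–Schmidt reduction, the Earle–Hamilton theorem [4], and Lévy's inequality [8]. For earlier uses of holomorphic fixed point theorems in quantitative inverse function theorems, see Harris [6, 7]. Theorem 2 is in the spirit of Ostrowski's study [9] of the equality cases in Kantorovich's theorem.

## 2. Auxiliary Results

Let $E$ and $F$ be real or complex Banach spaces. Let $f$ be an $F$-valued map, analytic near $x_0\in E$, with $Df(x_0)$ invertible. Newton's method is
$$x_{n+1}=\mathcal N(x_n),\qquad \mathcal N(x)=x-Df(x)^{-1}f(x).$$
It *converges Q-quadratically to $\zeta$ with constant $M$* if the iterates are well defined, tend to $\zeta$, and satisfy $\|x_{n+1}-\zeta\|\le M\|x_n-\zeta\|^2$ for all $n\ge0$. Smale's invariants are
$$\beta=\|Df(x_0)^{-1}f(x_0)\|,\qquad \gamma=\sup_{k\ge2}\Big\|\frac{Df(x_0)^{-1}D^kf(x_0)}{k!}\Big\|^{1/(k-1)},\qquad\alpha=\beta\gamma .$$
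We exclude the trivial case $\alpha=0$, and identify $f$ with the sum of its Taylor series on $\|x-x_0\|<1/\gamma$.

Newton's method is affine invariant, so we may replace $f$ by $\gamma Df(x_0)^{-1}f(x_0+x/\gamma)$. From now on, therefore, $x_0=0$ and
$$f(x)=x-\alpha u-G(x),\qquad \|u\|=1,\qquad G(x)=\sum_{k\ge2}A_k(x,\dots,x),\tag{1}$$
with $A_k$ symmetric and $k$-linear. The first Newton step is $\alpha u$. To return to the original variables, divide distances by $\gamma$ and multiply the constants $M$ by $\gamma$. Adding a constant to the original map changes $\alpha$ and $u$, but not $G$.

Smale's hypothesis now reads
$$\|A_k\|\le1\quad\text{for all }k\ge2.\tag{S}$$
Put $\phi(t)=t^2/(1-t)$. In complex spaces we also consider systems (1) under the weaker hypothesis
$$G\text{ is holomorphic and }\|G(x)\|\le\phi(\|x\|)\quad\text{for }\|x\|<1.\tag{W}$$

Let $\psi(t)=1-4t+2t^2$, which is positive and decreasing on $[0,\tau_*)$, where $\tau_*=1-1/\sqrt2$. For $\alpha\le\alpha_*$, the smallest root of $h(t)=\alpha-t+\phi(t)$ is
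$$\tau=\frac{1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}}4\le\tau_* .$$
Equality holds only for $\alpha=\alpha_*$, and then the root is double. The Newton sequence $\{t_n\}$ of $h$ with $t_0=0$ increases strictly to $\tau$. The following is known; see [5, 13, 14].

**Theorem 1.** *Assume* (S) *and $\alpha\le\alpha_*$. The Newton iterates from $0$ are well defined and converge to a point $\zeta$, which is the only zero of $f$ in the ball $\|x\|\le\tau$. Moreover,*
$$\|x_n\|\le t_n,\qquad\|x_n-\zeta\|\le\tau-t_n.\tag{2}$$
*If $\alpha<\alpha_*$, the convergence is Q-quadratic with constant $1/(\psi(\tau)(1-\tau))$.*

No test that ignores $u$ can do better for the map $G(x)=(\phi(x^1),\dots,\phi(x^N))$ on Euclidean $\mathbb C^N$, which satisfies (S). Indeed, if $u$ is a coordinate vector, the iteration is the real Newton iteration of $h$, and $h$ has no real zero for $\alpha_*<\alpha<1$.

Near $w=0$, the equation $x-G(x)=wu$ has the solution $\sum_j c_jw^j$, where
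$$c_1=u,\qquad c_j=\sum_{k=2}^j\ \sum_{j_1+\dots+j_k=j}A_k(c_{j_1},\dots,c_{j_k})\quad(j\ge2).\tag{3}$$
The *Euler step of order $m$* (compare [10]) is
$$z_m=\sum_{j=1}^m\alpha^jc_j .$$
It uses only the derivatives of order at most $m$ at the starting point, and $z_1=x_1$.

**Lemma 1.** *Assume* (S). *If $f(\zeta)=0$, $\|\zeta\|\le r<1$ and $\|x\|\le t<\tau_*$, then $Df(x)$ is invertible and*
$$\|\mathcal N(x)-\zeta\|\le\frac{\|x-\zeta\|^2}{\psi(t)(1-r)}.$$

**Proof.** By (S), $\|DG(y)\|\le\phi'(\|y\|)$ and $\|D^2G(y)\|\le2/(1-\|y\|)^3$ for $\|y\|<1$. The Neumann series gives
$$\|Df(x)^{-1}\|\le\frac1{1-\phi'(t)}=\frac{(1-t)^2}{\psi(t)}.$$
We have $\mathcal N(x)-\zeta=Df(x)^{-1}[f(\zeta)-f(x)-Df(x)(\zeta-x)]$. By Taylor's formula, the norm of the bracket is at most
$$\|x-\zeta\|^2\int_0^1\frac{2(1-\theta)\,d\theta}{(1-(1-\theta)t-\theta r)^3}=\frac{\|x-\zeta\|^2}{(1-t)^2(1-r)}.\qquad\square$$

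We shall use three more published results.

*Earle–Hamilton theorem* [4, 6]. A holomorphic map of an open ball in a complex Banach space into a concentric ball of smaller radius has a unique fixed point, and its iterates converge to that point. If such a map depends holomorphically on a parameter, so does the fixed point, since it is a bounded pointwise limit of holomorphic maps.

*Lévy's inequality* [8]. There is an absolute constant $c_0>0$ with the following property. If $g$ is a real function of mean zero on the unit sphere of $\mathbb C^N$, and is $L$-Lipschitz for the geodesic distance, then $\operatorname{Prob}(|g|\ge t)\le2\exp(-c_0Nt^2/L^2)$. Here Prob is the uniform probability measure.

*Banach's theorem* [1]. A bounded symmetric multilinear map $A$ on a Hilbert space satisfies $\|A\|=\sup_{\|x\|=1}\|A(x,\dots,x)\|$.

## 3. Q-Quadratic Convergence

We first complete the range $\alpha\le\alpha_*$ in Banach spaces, and then go beyond it in Hilbert spaces.

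Write $\tau=\sum_{j\ge1}b_j\alpha^j=\alpha+\alpha^2+3\alpha^3+\cdots$. Since $\tau=\alpha+\phi(\tau)$, the $b_j$ obey (3) with $u=1$ and with ordinary products in place of the $A_k$. They are therefore positive, and the expansion remains valid at $\alpha=\alpha_*$ by monotone convergence. Under (S), induction gives $\|c_j\|\le b_j$. Hence the numbers
$$\delta_m=\sum_{j=1}^m b_j\alpha^j-\|z_m\|$$
are nonnegative. They depend only on data at the starting point.

**Theorem 2.** *Let $E$ be a Banach space. Assume* (S) *and $\alpha\le\alpha_*$.*

(a) *Let $m\ge1$. If $\alpha<\alpha_*$ or $\delta_m>0$, Newton's method from $0$ converges Q-quadratically with constant*
$$M=\frac1{\psi(\tau-\delta_m/2)\,(1-\tau+\delta_m)}.$$

(b) *If $\alpha=\alpha_*$ and $\delta_m=0$ for all $m$, then $\|x_n-\zeta\|=\tau-t_n$ for all $n$. The ratio of consecutive errors tends to $1/2$, so the convergence is not Q-quadratic.*

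(c) *If $E$ is complex of finite dimension $N$, then for given $G$ and $u$, case* (b) *occurs for at most $N$ of the directions $\theta u$, $|\theta|=1$.*

**Proof.** We have $\sum\alpha^j\|c_j\|\le\tau<1$. By (3) and absolute convergence, $\sum\alpha^jc_j$ is a zero of $f$ of norm at most $\tau$, so it equals $\zeta$. Thus
$$\|\zeta\|\le\|z_m\|+\sum_{j>m}b_j\alpha^j=\tau-\delta_m .$$

(a) By (2), both $\|x_n\|\le t_n$ and $\|x_n\|\le\|\zeta\|+\tau-t_n$ hold. Averaging them gives $\|x_n\|\le\tau-\delta_m/2<\tau_*$. Now apply Lemma 1.

(b) Here $\|\zeta\|=\lim\|z_m\|=\tau$, so $\|x_n-\zeta\|\ge\tau-t_n$, and equality follows from (2). Newton's method converges with ratio $1/2$ at the double root of $h$.

(c) Replacing $u$ by $\theta u$ replaces $c_j$ by $\theta^jc_j$. If case (b) occurs for $\theta u$, choose a functional $\ell_\theta$ of norm one with $\ell_\theta(\sum\theta^j\alpha^jc_j)=\sum b_j\alpha^j$. Since $\|c_j\|\le b_j$, this forces $\ell_\theta(c_j)=b_j\bar\theta^{\,j}$ for all $j$. By Vandermonde's determinant, functionals belonging to distinct values of $\theta$ are linearly independent. $\square$

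The next lemma shows that, for larger $\alpha$, it suffices to locate a zero.

**Lemma 2.** *Let $E$ be a Banach space. Assume* (S) *and $\alpha\le2/9$, and suppose that $f$ has a zero $\zeta$ with $\|\zeta\|\le0.24$. Then Newton's method from $0$ converges Q-quadratically to $\zeta$ with constant $28$.*

**Proof.** Put $e_n=\|x_n-\zeta\|$. Lemma 1 gives $e_1\le e_0^2/0.76$. Since $\zeta-x_1=G(\zeta)$, we also have $e_1\le\phi(0.24)<0.0758$. As $\|x_1\|\le2/9$ and $\psi(2/9)=17/81$, Lemma 1 gives
$$e_2\le e_1^2/0.1595<0.0361.$$
Suppose that $e_n\le0.0361$. Then $\|x_n\|\le0.2761<\tau_*$, and $0.76\,\psi(0.2761)>0.0365$. Hence $x_{n+1}$ is defined and
$$e_{n+1}\le e_n^2/0.0365\le0.99\,e_n.\tag{4}$$
By induction, (4) holds for all $n\ge2$. Finally, $1/0.0365<28$. $\square$

From now on $E$ is a complex Hilbert space, with inner product linear in the first variable. Let $P=P_u$ be the orthogonal projection onto $Y=u^\perp$. Set
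$$\sigma=\frac{3-\sqrt5}2,\qquad R=\phi(\sigma)=\sqrt5-2,\qquad\alpha_1=\sqrt{\sigma^2-R^2}=\sqrt{\frac{5\sqrt5-11}2}.$$
The function $\omega(t)=t^2-\phi(t)^2$ has derivative $2t(1-3t+t^2)/(1-t)^3$, so it increases strictly on $[0,\sigma]$. Under (W), Cauchy's estimates provide an absolute constant $K\ge5$ such that
$$\|DG(x)\|\le K,\qquad\|D^2G(x)\|\le K\qquad\text{for }\|x\|\le1/2.\tag{5}$$

We first solve the part of the system that is orthogonal to $u$. The gain over $\alpha_*$ arises here, because Pythagoras' theorem takes the place of the triangle inequality.

**Lemma 3.** *Assume* (W). *For every unit vector $u$ and every complex $\lambda$ with $|\lambda|<\alpha_1$, there is a unique $y\in Y$ with $\|y\|<R$ and $y=PG(\lambda u+y)$. The functions*
$$X_u(\lambda)=\lambda u+y,\qquad\chi_u(\lambda)=\langle G(X_u(\lambda)),u\rangle$$
*are holomorphic in $\lambda$ and satisfy $\|X_u(\lambda)\|<\sigma$ and*
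$$X_u(\lambda)-G(X_u(\lambda))=(\lambda-\chi_u(\lambda))\,u,\tag{6}$$
$$\omega(\|X_u(\lambda)\|)\le|\lambda|^2,\qquad|\chi_u(\lambda)|\le\phi(|\lambda|).\tag{7}$$
*For each $s\in(0,\alpha_1)$ there are constants $C,L\ge1$, depending only on $s$, such that for $|\lambda|\le s$:*

(a) *$I-P\,DG(X_u(\lambda))$ is invertible on $E$, and its inverse has norm at most $C$;*

(b) *$u\mapsto\chi_u(\lambda)$ is $L$-Lipschitz for the geodesic distance on the unit sphere.*

**Proof.** Let $|\lambda|\le s<\alpha_1$, and put $\kappa=\phi(\sqrt{s^2+R^2})/R<1$. For $y\in Y$ with $\|y\|<R$, we have $\|\lambda u+y\|<\sqrt{s^2+R^2}<\sigma$. Hence $g(y)=PG(\lambda u+y)$ has norm at most $\kappa R$. The Earle–Hamilton theorem gives existence, uniqueness and holomorphy. Identity (6) follows from the definitions.

Write $X=X_u(\lambda)$ and $\chi=\chi_u(\lambda)$. Then
$$\|X\|^2=|\lambda|^2+\|y\|^2,\qquad\|y\|^2+|\chi|^2=\|G(X)\|^2\le\phi(\|X\|)^2 .$$
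Since $|\lambda|\le\|X\|<\sigma$, we obtain $\omega(|\lambda|)\le\omega(\|X\|)\le|\lambda|^2-|\chi|^2$. This proves (7).

(a) Let $A=DG(X)$ and $T=PA|_Y$. For $p\in Y$ with $\|p\|<(1-\kappa)R$, the map $g+p$ has a unique fixed point $\eta(p)$ in the ball $\|y\|<R$, and $\eta$ is holomorphic. By uniqueness, $\eta$ is a two-sided local inverse of $y\mapsto y-g(y)$. So $I-T$ is invertible on $Y$, and Cauchy's estimate gives
$$\|(I-T)^{-1}\|=\|D\eta(0)\|\le1/(1-\kappa).$$
For $z\in E$, the equation $(I-PA)v=z$ is equivalent to $v=z+(I-T)^{-1}PAz$. We may thus take $C=1+K/(1-\kappa)$.

(b) The point $X$ solves
$$x-\lambda u-G(x)+\langle G(x),u\rangle u=0 .$$
The left side is smooth over the reals in $(u,x)$, and its derivative in $x$ is $I-PA$. By (a) and the implicit function theorem, there is a local solution that is smooth in $u$. For nearby unit vectors $u$, this solution satisfies $\langle x,u\rangle=\lambda$ and $\|P_ux\|<R$, so it equals $X_u(\lambda)$. Differentiating along a curve of unit speed on the sphere gives
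$$(I-PA)\dot X=\lambda\dot u-\langle G(X),\dot u\rangle u-\langle G(X),u\rangle\dot u .$$
The right side has norm at most $s+2R<1$, so $\|\dot X\|\le C$. Therefore
$$|\dot\chi|=|\langle A\dot X,u\rangle+\langle G(X),\dot u\rangle|\le KC+1,$$
and we take $L=KC+1$. $\square$

The Taylor coefficients of $\chi_u$ are obtained recursively from the derivatives at the starting point:
$$\chi_u(\lambda)=\langle A_2(u,u),u\rangle\lambda^2+\langle A_3(u,u,u)+2A_2(u,PA_2(u,u)),u\rangle\lambda^3+\cdots .$$
Our tests use the invariant
$$\mu(u,s)=\max_{|\lambda|=s}|\chi_u(\lambda)|,\qquad0<s<\alpha_1 .$$
Since $|\chi_u|\le R$ on $|\lambda|<\alpha_1$, truncating the series after degree $m$ changes $\mu(u,s)$ by at most $R\sum_{j>m}(s/\alpha_1)^j$. Thus, once (W) is known, any strict upper bound for $\mu(u,s)$ can be verified from finitely many derivatives.

**Theorem 3.** *Let $E$ be a complex Hilbert space and assume* (S). *If*
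$$\alpha\le2/9\qquad\text{and}\qquad\alpha+\mu(u,0.227)<0.227,$$
*then Newton's method from $0$ converges Q-quadratically, with constant $28$, to a zero $\zeta$ of $f$ with $\|\zeta\|\le0.24$.*

**Proof.** By Rouché's theorem, $\lambda-\chi_u(\lambda)=\alpha$ has a solution with $|\lambda|<0.227$. By (6), $\zeta=X_u(\lambda)$ is a zero of $f$. By (7),
$$\omega(\|\zeta\|)\le0.227^2<0.0516<\omega(0.24).$$
As $\|\zeta\|<\sigma$, this gives $\|\zeta\|\le0.24$, and Lemma 2 applies. $\square$

**Theorem 4.** *Let $0<\varepsilon<s<\alpha_1$. There are an integer $m$ and a constant $M$, depending only on $s$ and $\varepsilon$, with the following property. If $E$ is a complex Hilbert space,* (W) *holds, and*
$$\alpha+\mu(u,s)\le s-\varepsilon,\tag{8}$$
*then $f$ has a zero $\zeta$ with $M\|z_m-\zeta\|\le1/2$, and Newton's method from $z_m$ converges Q-quadratically to $\zeta$ with constant $M$.*

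**Proof.** Let $|w|<\alpha+\varepsilon$. By (8) and Rouché's theorem, the equation $\lambda-\chi_u(\lambda)=w$ has exactly one solution $\Lambda(w)$ in $|\lambda|<s$, and it is simple. Hence $\Lambda$ is holomorphic, and $\Lambda(0)=0$. By (6), the map $Z=X_u\circ\Lambda$ satisfies
$$Z(w)-G(Z(w))=wu,\qquad Z(0)=0,\qquad\|Z(w)\|<\sigma .\tag{9}$$
So $\zeta=Z(\alpha)$ is a zero of $f$, and the Taylor coefficients of $Z$ are the $c_j$. Cauchy's estimates give $\|Z'(\alpha)\|\le\sigma/\varepsilon$ and $\|c_j\|\le\sigma(\alpha+\varepsilon)^{-j}$. Since $\alpha/(\alpha+\varepsilon)\le1-\varepsilon/s$, it follows that
$$\|z_m-\zeta\|\le\frac{\sigma s}{\varepsilon}\Big(1-\frac\varepsilon s\Big)^{m+1}.\tag{10}$$

Next let $A=DG(\zeta)$. The operator $Df(\zeta)=I-A$ differs from the invertible operator $I-PA$ by an operator of rank at most one, so it is Fredholm of index zero. Given $z\in E$, put $v=(I-PA)^{-1}z$. Then $(I-A)v=z-\langle Av,u\rangle u$. Differentiating (9) gives $(I-A)Z'(\alpha)=u$, and therefore
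$$(I-A)\big(v+\langle Av,u\rangle Z'(\alpha)\big)=z .$$
Thus $Df(\zeta)$ is onto, hence invertible, and
$$\|Df(\zeta)^{-1}\|\le C_1:=C(1+K\sigma/\varepsilon).$$

Put $M=KC_1\ge5$, and suppose that $\|x-\zeta\|\le1/(2M)$. Then $\|x\|\le\sigma+0.1<1/2$. By (5) and the Neumann series, $\|Df(x)^{-1}\|\le2C_1$. Taylor's formula now gives
$$\|\mathcal N(x)-\zeta\|\le2C_1\cdot\frac K2\|x-\zeta\|^2=M\|x-\zeta\|^2\le\frac12\|x-\zeta\| .$$
It remains to choose $m$ so that the right side of (10) is at most $1/(2M)$. $\square$

Condition (8) contains the classical condition $\alpha<\alpha_*$. Indeed, $\tau_*<\alpha_1$ and $\tau_*-\phi(\tau_*)=\alpha_*$. So by (7), condition (8) holds for every $u$ with $s=\tau_*$ and $\varepsilon=\alpha_*-\alpha$. For most directions, however, $\mu(u,s)$ is far below the bound $\phi(s)$.

**Lemma 4.** *For $0<s<\alpha_1$ and $\varepsilon>0$ there is $c=c(s,\varepsilon)>0$ with the following property. If $G$ satisfies* (W) *and $u$ is uniformly distributed on the unit sphere of an $N$-dimensional complex subspace of $E$, then*
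$$\operatorname{Prob}\big(\mu(u,s)\ge\varepsilon\big)\le2e^{-cN}.$$

**Proof.** Let $|\theta|=1$. Since $P_{\theta u}=P_u$, uniqueness in Lemma 3 gives $X_{\theta u}(\lambda)=X_u(\theta\lambda)$, and so
$$\chi_{\theta u}(\lambda)=\bar\theta\,\chi_u(\theta\lambda).$$
The mean of the right side over $\theta$ is $\chi_u'(0)\lambda$, which vanishes by (7). The distribution of $u$ is invariant under multiplication by $\theta$. Hence $\chi_u(\lambda)$ has mean zero for each fixed $\lambda$.

By Cauchy's estimate, $|\chi_u'|\le R/(\alpha_1-s)$ on $|\lambda|\le s$. So there are points $\lambda_1,\dots,\lambda_J$ on the circle $|\lambda|=s$, depending only on $s$ and $\varepsilon$, such that
$$\mu(u,s)\le\max_j|\chi_u(\lambda_j)|+\varepsilon/2\qquad\text{for all }u.$$
By Lemma 3(b), Lévy's inequality applies to the real and imaginary parts of each $\chi_u(\lambda_j)$. The probability $p$ in the statement therefore satisfies
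$$p\le4J\exp\big(-c_0N\varepsilon^2/(16L^2)\big).$$
Since $p\le1$, we have $p\le p^{1/\log_2(4J)}$. This gives the claim with $c=c_0\varepsilon^2/(16L^2\log_2(4J))$. $\square$

We can now prove the main result.

**Theorem 5.** *Let $E$ be a complex Hilbert space, and let $V\subseteq E$ be a complex subspace of finite dimension $N$, possibly $E$ itself. Fix $G$, and consider the systems* (1) *with $u$ on the unit sphere of $V$, equipped with the uniform probability measure.*

(a) *Assume* (S). *Outside a set of directions $u$ of measure at most $2e^{-cN}$, Newton's method from $0$ converges Q-quadratically to a zero of $f$, with constant $28$, for every $\alpha\le2/9$. Here $c>0$ is an absolute constant.*

(b) *Assume only* (W), *and let $0<a<\alpha_1$. Outside a set of directions $u$ of measure at most $2e^{-cN}$, Newton's method from the Euler step $z_m$ converges Q-quadratically to a zero of $f$, with constant $M$, for every $\alpha\le a$. Here $c>0$, $m$ and $M$ depend only on $a$.*

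**Proof.** For (a), apply Lemma 4 with $s=0.227$ and $\varepsilon=0.004$. Since $2/9+0.004<0.227$, Theorem 3 applies whenever $\mu(u,s)<\varepsilon$.

For (b), apply Lemma 4 with $s=(a+\alpha_1)/2$ and $\varepsilon=(s-a)/2$. If $\mu(u,s)<\varepsilon$ and $\alpha\le a$, then (8) holds, and Theorem 4 applies. $\square$

The next theorem shows that no method can do better than part (b) under (W), or much better under (S). In its examples $E$ is infinite-dimensional; we make no optimality claim for the special case $V=E$.

**Theorem 6.** *For every $N\ge1$ there are a complex Hilbert space $E$ and an $N$-dimensional subspace $V$ with the following properties.*

(a) *For each $\alpha>\alpha_1$ there is a polynomial $G$ satisfying* (W) *such that the system* (1) *has no zero in $E$ for any unit vector $u\in V$.*

(b) *For each $\alpha\ge0.31$ there is such a polynomial satisfying* (S).

**Proof.** Let $V=\mathbb C^N$, let $H=\bigoplus_{j\ge0}V^{\otimes j}$ be the Hilbert sum of its tensor powers, and let $E=V\oplus H$. Consider a polynomial $p(z)=\sum_{k\ge2}p_kz^{k-1}$ with $p_k\ge0$ and $p(\alpha)>1$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)p(\alpha)>1$, and define
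$$G(v,\xi)=\Big(0,\ \varepsilon\,v\otimes v+(1-\varepsilon)\sum_kp_k\,v^{\otimes(k-1)}\otimes\xi\Big).$$
Suppose that $(v,\xi)$ is a zero of (1) with $u\in V$. Then $v=\alpha u$. The function $\hat\xi(z)=\sum_j\langle\xi,u^{\otimes j}\rangle z^j$ is holomorphic for $|z|<1$, and the second component of the equation gives
$$\big(1-(1-\varepsilon)p(\alpha z)\big)\,\hat\xi(z)=\varepsilon\alpha^2z^2 .$$
The first factor vanishes at some $z\in(0,1)$, which is a contradiction. It remains to choose $p$ in each case.

(a) Let $\varrho=(1+\sqrt5)/2$, so that $\alpha_1=\varrho^{-5/2}$. Take $p_2=\varrho^{1/2}$, $p_3=\varrho^4$, and no other terms. Then $p(\alpha_1)=\varrho^{-2}+\varrho^{-1}=1$, so $p(\alpha)>1$.

To verify (W), write $\|v\|=t\nu$ and $\|\xi\|=t\sqrt{1-\nu^2}$, with $0<t<1$ and $0\le\nu\le1$. By the inequality between the arithmetic and geometric means,
$$\frac{p(\|v\|)\|\xi\|}{\phi(t)}=\sqrt{1-\nu^2}\,(p_2+p_3\nu t)\,\nu(1-t)\le\sqrt{1-\nu^2}\,\frac{(p_2+p_3\nu)^2}{4p_3}.$$
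The last expression is log-concave in $\nu$. At $\nu=\varrho^{-1/2}$ we have $1-\nu^2=\varrho^{-2}$ and $p_2+p_3\nu=2\varrho^{5/2}$. Its logarithmic derivative there is $-\varrho^{3/2}+\varrho^{3/2}=0$, and its value is $1$. It is therefore at most $1$ everywhere, and
$$\|G(v,\xi)\|\le\varepsilon t^2+(1-\varepsilon)\phi(t)\le\phi(t).$$

(b) On the unit sphere of $E$, the maximum of $\|v\|^{k-1}\|\xi\|$ is $1/d_k$, where $d_k=\sqrt{k^k/(k-1)^{k-1}}$. Take
$$(p_2,\dots,p_6)=(2,\ 2.59,\ 3.07,\ 3.49,\ 3.86),$$
and no other terms. Then $p_k\le d_k$, so each homogeneous part of $G$ has norm at most $1$ on the unit sphere. Banach's theorem gives (S). Finally, $p(0.31)>1.003$. $\square$

As in [3], Q-quadratic convergence yields a two-sided error estimate in terms of the Newton step.

**Corollary.** *Under the hypotheses of Theorem 3, put $q_n=0.99^{\,2^{n-2}}$ for $n\ge2$. Under those of Theorem 4, number the Newton iterates so that $z_m$ has index $0$, and put $q_n=2^{-2^n}$ for $n\ge0$. In either case,*
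$$\frac{\|x_{n+1}-x_n\|}{1+q_n}\le\|x_n-\zeta\|\le\frac{\|x_{n+1}-x_n\|}{1-q_n}.$$

**Proof.** Put $e_n=\|x_n-\zeta\|$. In the first case, (4) and induction give $e_n/0.0365\le q_n$. In the second case, induction gives $Me_n\le q_n$. In both cases $e_{n+1}\le q_ne_n$, and the estimate follows from
$$e_n-e_{n+1}\le\|x_{n+1}-x_n\|\le e_n+e_{n+1}.\qquad\square$$
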